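\documentclass[prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{An exact positive expansion of the free probability error\\
for Anderson models with nonnegative hopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The free convolution of the noise with the hopping spectrum reproduces seven
moments of the density of states of the Anderson model and falls short at the
eighth. We ask whether this sign persists. For bounded iid site energies and
nonnegative summable hopping, we prove that the error on any entire test
function is a convergent sum of averages of its derivatives. The coefficients
are nonnegative and depend on the noise only through its variance. If the
lattice is also transitive and bipartite, every even moment from the eighth on,
about every center, is strictly underestimated. This holds for any nonconstant
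noise with finite exponential moments, symmetric or not. On $\mathbb{Z}^d$ the
expansion determines exactly which entire functions have all their matrix
elements underestimated. The proof reduces general noise to site percolation.
\end{abstract}

\maketitle

The density of states (DOS) of a disordered lattice can rarely be computed
exactly, and approximations to it are usually judged against numerical
diagonalization. Chen \emph{et al.}~\cite{Chen} split the Anderson Hamiltonian
into its diagonal and hopping parts, treated the two as freely independent, and
found the resulting free convolution to be accurate for weak and strong noise
alike. This approximation coincides with the coherent potential approximation
(CPA)~\cite{Neu}. Its first seven moments are exact, on the chain and on other
lattices~\cite{Chen,Partial,Welborn}. Its error was accordingly estimated by the
eighth-derivative term of a formal Edgeworth series, whose convergence was left
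open.

The discrepancy in the eighth moment is positive, and it involves only the
variance of the noise. We ask whether these two features belong to the whole
error or only to its leading term. The approximation discards crossing diagrams,
weighted by products of free cumulants. For centered Gaussian or semicircular
noise the weights are nonnegative, which orders the moments about the origin.
In general, however, and already for uniform noise, they have both signs. We
show that for nonnegative hopping the error can nevertheless be rearranged into
a convergent series in which every coefficient has both features.

\paragraph{The error of the free approximation.---}

Let $V$ be a finite or countable set of at least two sites. The hopping matrix
$B$ is symmetric, has zero diagonal and defines a connected graph on $V$. Unless
stated otherwise, we assume
\[
B_{xy}\ge0,\qquad b=\sup_x\sum_yB_{xy}<\infty .
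\]
We call $B$ \emph{transitive} if the permutations of $V$ that preserve it act
transitively, and \emph{bipartite} if its graph is. Even rings, $\mathbb{Z}^d$,
the honeycomb lattice and the Bethe lattices are both. The Hamiltonian is
$H=A+B$, where $A=\operatorname{diag}(h_x)$ and the $h_x$ are independent with a
common law $\mu$ of mean $m$ and variance $\sigma^2>0$. Let $I$ be the smallest
closed interval carrying $\mu$. For now $I$ is bounded.

Following Neu and Speicher~\cite{Neu}, take free copies $\mathcal{A}_x$ of
$L^\infty[0,1]$ in an algebra with tracial state $\tau$. Choose self-adjoint
$a_x\in\mathcal{A}_x$ of law $\mu$, and put $\tilde A=\operatorname{diag}(a_x)$
and $\tilde H=\tilde A+B$. The error on a test function $f$ is
\begin{equation}
\Delta_{uv}(f)=\E\,f(H)_{uv}-\tau\big(f(\tilde H)_{uv}\big).
\end{equation}

Suppose that $B$ is transitive, and fix a site $o$. A polynomial in $B$ whose
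$oo$ entry vanishes then has zero diagonal. In an alternating product of centered
polynomials in $B$ and $\tilde A$, successive factors involving $\tilde A$
therefore sit on different sites, so the product has expectation zero in the
state $T\mapsto\tau(T_{oo})$. Hence $\tilde A$ and $B$ are free~\cite{Neu}, and
\begin{equation}
\Delta_{oo}(f)=\int f\,d(\rho-\tilde\rho),\qquad
\tilde\rho=\mu\boxplus\rho^{(B)},\label{eq:dos}
\end{equation}
where $\rho$ and $\rho^{(B)}$ are the DOSs of $H$ and $B$. This is the error of
Scheme~I of Ref.~\cite{Chen}. Our main result does not require transitivity.

\medskip\noindent\textbf{Theorem.}
\emph{Fix $B$, sites $u,v$ at graph distance $r$, and $\sigma>0$. There are
constants $0\le c_k\le2(b+\sigma)^k/k!$ with the following property. For every
bounded law $\mu$ of variance $\sigma^2$, there are probability measures $\pi_k$
on $I$ such that, for all entire functions $f$,}
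\begin{equation}
\Delta_{uv}(f)=\sum_kc_k\int f^{(k)}\,d\pi_k .\label{eq:main}
\end{equation}
\emph{If $B$ is bipartite, then $c_k=0$ unless $k-r$ is even. If $r\ge1$, the
first nonzero coefficient is $c_{r+6}$. If $u=v$, the first nonzero coefficient
is $c_8=2\sigma^4\sum_yB_{uy}^4/8!$, and $c_k>0$ for every even $k\ge8$.}
\medskip

Both $c_k$ and $\pi_k$ are constructed explicitly below. Neither the noise nor
the hopping has to be small. For the DOS the result extends to unbounded noise,
for which $\boxplus$ is defined in Ref.~\cite{BV}.

\medskip\noindent\textbf{Corollary 1.}
\emph{Let $B$ be transitive, let $\mu$ be any law with $0<\sigma^2<\infty$, and
take the $c_k$ for $u=v=o$.}

(a) \emph{There are probability measures $\pi_k$ such that, for every Gaussian
density $\gamma$, however narrow,}
\begin{equation}
\gamma*\rho=\gamma*\tilde\rho+
\sum_{k\ge8}c_k\Big(-\frac{d}{d\xi}\Big)^k(\gamma*\pi_k),\label{eq:smooth}
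\end{equation}
\emph{with uniform convergence on $\mathbb{R}$.}

(b) \emph{Suppose also that $B$ is bipartite and that $\int e^{th}d\mu<\infty$
for all real $t$. Then for all real $E$, integers $n\ge4$ and real $\beta\ne0$,}
\begin{equation}
\int(\xi-E)^{2n}\,d(\rho-\tilde\rho)\ge(2n)!\,c_{2n}>0,\qquad
\int e^{-\beta\xi}\,d(\rho-\tilde\rho)>0 .\label{eq:sign}
\end{equation}

Once off-diagonal elements are included, the sign conditions suggested by
(\ref{eq:main}) are also necessary.

\medskip\noindent\textbf{Corollary 2.}
\emph{Let $B$ be $J$ times the adjacency matrix of $\mathbb{Z}^d$, and let $f$ be
entire and real on $\mathbb{R}$. Then $\Delta_{uv}(f)\ge0$ for all $J>0$, all
bounded $\mu$ and all $u,v$ at even distance if and only if $f^{(k)}\ge0$ on
$\mathbb{R}$ for all even $k\ge8$. The same equivalence holds with odd distances
and odd $k\ge7$.}
\medskip

We first express both models through lattices with vacancies, using one linear
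functional for both. We then compare free with independent vacancies, and
finally sum over hopping paths.

\paragraph{Representing the noise by vacancies.---}

A site that has energy $\lambda$ with probability $p$, and is otherwise vacant,
has averaged Green function $p/(z-\lambda)$. All powers of
$G(z)=\int(z-h)^{-1}d\mu(h)$ can be obtained from such sites at once.

\medskip\noindent\textbf{Lemma 1.}
\emph{There is a positive measure $\kappa$ on $[0,1]\times I$, with first
marginal $\sigma^2dp$, such that the functional}
\begin{equation}
\Lambda[\phi]=\phi(1,m)+\int\partial_\lambda^2\phi(p,\lambda)\,d\kappa(p,\lambda)
\label{eq:Lambda}
\end{equation}
\emph{satisfies $\Lambda[p^j(z-\lambda)^{-j}]=G(z)^j$ for all $j\ge1$ and
$z\notin I$.}
\medskip

This is essentially a reformulation of a moment formula of
Hein\"avaara~\cite[Lemma~2.5 and Proposition~4.4]{Hein}, who obtains a weighted
version of $\kappa$ from tracial joint spectral measures. We give a direct proof.

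\emph{Proof.} Translate so that $m=0$. Then
$K(z)=z-1/G(z)$ equals $\sigma^2\tau((z-T)^{-1})$ for some bounded self-adjoint
variable $T$~\cite{Maassen}. Let $Y$ be a semicircular variable of mean zero and
variance one, free from $T$, and write $q=1-p$. Define $\kappa_p$ to be
$\sigma^2$ times the law of
\begin{equation}
qT+\sigma\sqrt{pq}\,Y,\label{eq:bridge}
\end{equation}
and put $d\kappa=dp\,d\kappa_p(\lambda)$. By Pastur's equation for the addition
of a semicircular variable~\cite{Pastur}, the Cauchy transform $g$ of $\kappa_p$
obeys $g(z)=g_0(z-pq\,g(z))$, where $g_0(z)=K(z/q)/q$. Lagrange reversion gives,
as a series in $1/z$,
\[
g(z)=\sum_{i\ge1}\frac{(-pq)^{i-1}}{i!}\,\partial_z^{\,i-1}\big[g_0(z)^i\big].
\]
Write $K(z)^i=\sum_{N\ge i}K_{i,N}z^{-N}$. Comparing coefficients of $z^{-l-1}$,
\[
\int\lambda^l\,d\kappa_p=l!\sum_{i+N=l+2}K_{i,N}\,
\frac{p^{i-1}q^{N-1}}{i!\,(N-1)!}.
\]
Now use
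\[
\partial_\lambda^2(z-\lambda)^{-j}
=\sum_{l\ge0}\frac{(j+l+1)!}{(j-1)!\,l!}\,\frac{\lambda^l}{z^{j+l+2}},\qquad
\int_0^1p^{j+i-1}q^{N-1}dp=\frac{(j+i-1)!\,(N-1)!}{(j+i+N-1)!}.
\]
Since $j+i+N-1=j+l+1$, we obtain for large $|z|$
\[
\Lambda[p^j(z-\lambda)^{-j}]
=z^{-j}+\sum_{i\ge1}\binom{j+i-1}{i}\frac{K(z)^i}{z^{j+i}}
=(z-K(z))^{-j}=G(z)^j .
\]
The case $j=1$ says that
\begin{equation}
\int F\,d\mu=F(m)+\int p\,F''(\lambda)\,d\kappa\label{eq:taylor}
\end{equation}
for polynomials $F$. As $\kappa$ has compact support, this extends to all
$F\in C^2$. Choosing $F=0$ on $I$ and $F''>0$ off $I$ shows that $\kappa$ is
carried by $[0,1]\times I$. Analytic continuation in $z$ completes the proof.
\hfill$\square$

\medskip
Moments of free variables are not linear in $\mu$. The combinations that we need
are, however, linear in the sequence $G,G^2,\dots$, and so Lemma~1 applies to
them.

\medskip\noindent\textbf{Lemma 2.}
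\emph{Let $W$, not necessarily self-adjoint, be free from $\mathcal{A}_x$, and
let $P\in\mathcal{A}_x$ be a projection of trace $p$. For $k\ge1$ and
$z\notin I$,}
\begin{equation}
\tau\big[((z-a_x)^{-1}W)^k\big]
=\Lambda\big[\tau((PW)^k)\,(z-\lambda)^{-k}\big].
\end{equation}

\emph{Proof.} We may assume $\tau(W)\ne0$, since otherwise we can use
$W+\epsilon$ and let $\epsilon\to0$. For $X$ with $\tau(X)\ne0$, let
$\psi_X(t)=\sum_{i\ge1}\tau(X^i)t^i$, let $\chi_X$ be its inverse under
composition, and put $S_X(y)=(1+y)\chi_X(y)/y$. If $X$ is free from $W$,
Voiculescu's multiplication theorem~\cite{Voic,NS} states that
$S_{XW}=S_XS_W$, that is, $\chi_{XW}=\chi_XS_W$. Lagrange inversion reads
$k[t^k]\psi^j=j[y^{-j}]\chi^{-k}$, where brackets extract coefficients. Applying
it twice,
\[
\tau((XW)^k)=\frac1k[y^{-1}]\big(\chi_X^{-k}S_W^{-k}\big)
=\sum_{j=1}^k\frac{[y^{j-1}]S_W^{-k}}{j}\;[t^k]\psi_X(t)^j .
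\]
For $X=(z-a_x)^{-1}$ we have $\psi_X(t)=tG(z-t)$. For $X=P/(z-\lambda)$ we have
$\psi_X(t)=tp/(z-t-\lambda)$. By Lemma~1, $\Lambda$ sends the $j$th power of the
second function to the $j$th power of the first. \hfill$\square$

\paragraph{Free and classical percolation.---}

Let $P_x\in\mathcal{A}_x$ be projections of traces $p_x$. For a word $w$ whose
letters are sites, let $P_w$ be the corresponding ordered product and $V(w)$ the
set of distinct letters. Under independent percolation, all sites of $w$ are
occupied with probability $\prod_{x\in V(w)}p_x$. The free analogue $\tau(P_w)$
is a real polynomial in the $p_x$, and it is never larger.

\medskip\noindent\textbf{Lemma 3.}
\emph{For every word $w$, $|\tau(P_w)|\le\prod_{x\in V(w)}p_x$.}
\medskip

\emph{Proof.} We use a reflection argument modeled on the chessboard
estimates of statistical mechanics~\cite{FILS}. We may assume that the traces
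take finitely many values, all positive. Enlarge the alphabet so that each value
is shared by infinitely many free projections. Put
$R(w)=|\tau(P_w)|/\prod_{x\in V(w)}p_x$, and let $R_N$ be its maximum over words
of length at most $N$. Then $1=R_1\le R_2\le\cdots$, and each $R_N$ is finite.

Let $w$ have length $N\ge2$. If no letter is repeated, then $R(w)=1$. Otherwise
some letter $x$ occurs at two positions at cyclic distance at most
$\lfloor N/2\rfloor$. After a cyclic rotation we can write $w=w_1w_2$, where
$w_1$ has length $\lceil N/2\rceil$ and ends in $x$, and $w_2$ contains $x$. Call
a letter \emph{shared} if it occurs in both halves. Let $\bar w_i$ be $w_i$ read
backwards, with its unshared letters renamed as new letters of the same traces.

Each $P_{w_i}$ is a linear combination of products
$(P_{y_1}-p_{y_1})\cdots(P_{y_l}-p_{y_l})$ in which $l\ge0$ and neighboring
letters differ. By freeness, distinct products of this form are orthogonal. Let
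$Z_i$ be the part of this expansion that uses only shared letters. Orthogonality
gives
\[
\tau(P_w)=\tau(Z_1Z_2),\qquad \tau(P_{w_i\bar w_i})=\tau(Z_iZ_i^*).
\]
The denominators of $R(w_1\bar w_1)$ and $R(w_2\bar w_2)$ multiply to the square
of the denominator of $R(w)$. The Cauchy--Schwarz inequality therefore yields
\[
R(w)^2\le R(w_1\bar w_1)\,R(w_2\bar w_2).
\]
The word $w_1\bar w_1$ has $xx$ at its center, and this contracts to $x$ because
$P_x^2=P_x$. The two words then have lengths $2\lceil N/2\rceil-1$ and
$2\lfloor N/2\rfloor$, which are $N$ and $N-1$ in some order. Thus
$R(w)^2\le R_NR_{N-1}$. The same bound is trivial for shorter words and for words
without repetition. Hence $R_N\le R_{N-1}$, and $R_N=1$ for all $N$.
\hfill$\square$

\paragraph{Summation over hopping paths.---}

We now prove the Theorem. A path $w=(x_0,\dots,x_n)$ from $u$ to $v$ has weight
$B_w=\prod_{i=1}^nB_{x_{i-1}x_i}>0$. Let $n_x$ be the number of occurrences of
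$x$ in $w$, so that $\sum_xn_x=n+1$. For large $|z|$ the Neumann series gives
\begin{equation}
\Delta_{uv}\big((z-\cdot)^{-1}\big)=\sum_wB_w\Big\{
\E\prod_{i=0}^n(z-h_{x_i})^{-1}-\tau\Big(\prod_{i=0}^n(z-a_{x_i})^{-1}\Big)\Big\}.
\label{eq:neumann}
\end{equation}
Let $\Lambda_w$ apply $\Lambda$ to each pair $(p_x,\lambda_x)$ with $x\in V(w)$.
We claim that (\ref{eq:neumann}) equals
\begin{equation}
\sum_wB_w\,\Lambda_w\Big[\Big(\prod_{x\in V(w)}p_x-\tau(P_w)\Big)
\prod_{x\in V(w)}(z-\lambda_x)^{-n_x}\Big].\label{eq:dilute}
\end{equation}
For the classical terms this follows path by path from independence and
(\ref{eq:taylor}).

The free terms must be grouped. Let $M$ be the multiset of ordered pairs
$(x_0,x_1),\dots,(x_{n-1},x_n),(x_n,x_0)$. Given $u$ and $v$, it determines $B_w$
and all the $n_x$. For arbitrary $X_x\in\mathcal{A}_x$, let $T_M$ be the sum of
$\tau(X_{x_0}\cdots X_{x_n})$ over all words with multiset $M$, whatever their
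endpoints. By invariance under cyclic rotation, the words from $u$ to $v$
contribute $M_{vu}T_M/(n+1)$, where $M_{vu}$ is the multiplicity of $(v,u)$. It
therefore suffices to treat $T_M$.

Fix a letter $x$ of $M$. The words that begin with $x$ contribute $n_xT_M/(n+1)$.
Cut these words at each occurrence of $x$. With commuting parameters
$\epsilon_{yy'}$, their contribution is then the coefficient of
$\prod_{(y,y')\in M}\epsilon_{yy'}$ in $\tau((X_xW)^{n_x})$, where
\[
W=\epsilon_{xx}+\sum_{l=1}^n\ \sum_{y_1,\dots,y_l\ne x}
\epsilon_{xy_1}\epsilon_{y_1y_2}\cdots\epsilon_{y_lx}\,X_{y_1}\cdots X_{y_l}
\]
and the $y_i$ run over the letters of $M$. This $W$ is free from $\mathcal{A}_x$.
By Lemma~2, $T_M$ is unchanged if we replace $X_x=(z-a_x)^{-1}$ by
$P_x/(z-\lambda_x)$ and apply $\Lambda$, whatever the other $X_y$ may be. Doing
this for each letter in turn proves (\ref{eq:dilute}) group by group. Absolute
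convergence follows from the bound (\ref{eq:bound}) below.

Next expand $\Lambda_w$ using (\ref{eq:Lambda}), and let $D\subseteq V(w)$ be the
set of sites at which the integral term is chosen. The other sites have $p_x=1$
and $\lambda_x=m$. Write $w|D$ for $w$ with those other sites deleted. By
Lemma~3,
\begin{equation}
\delta_{w,D}(p)=\prod_{x\in D}p_x-\tau(P_{w|D})
\quad\text{satisfies}\quad0\le\delta_{w,D}\le2\prod_{x\in D}p_x .
\label{eq:delta}
\end{equation}
The pair $(w,D)$ contributes
\begin{equation}
B_w\prod_{x\in D}n_x(n_x+1)\int\delta_{w,D}(p)
\prod_{x\in D}(z-\lambda_x)^{-n_x-2}\prod_{x\in V(w)\setminus D}(z-m)^{-n_x}\,
d\kappa^{\otimes D}.\label{eq:term}
\end{equation}
This integrand has $k+1$ factors of the form $(z-\xi_i)^{-1}$ with $\xi_i\in I$,
where $k=n+2|D|$. We combine them by Feynman's formula
\begin{equation}
\prod_{i=0}^k(z-\xi_i)^{-1}=\int\Big(z-\sum_is_i\xi_i\Big)^{-k-1}ds,
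\label{eq:feynman}
\end{equation}
in which $ds$ is the uniform probability measure on the simplex. Thus
(\ref{eq:term}) is the integral of $(z-\xi)^{-k-1}$ against a positive measure on
$I$. Define $k!\,c_k\pi_k$ as the sum of these measures over all $(w,D)$ with the
given $k$, where $\pi_k$ has mass one and is arbitrary if $c_k=0$. Because the
first marginal of $\kappa$ is $\sigma^2dp$,
\begin{equation}
c_k=\frac1{k!}\sum_{(w,D):\,n+2|D|=k}B_w\,\sigma^{2|D|}\prod_{x\in D}n_x(n_x+1)
\int_{[0,1]^D}\delta_{w,D}(p)\,dp .\label{eq:ck}
\end{equation}
This is nonnegative and depends on $\mu$ only through $\sigma$.

To bound $c_k$, note that the paths with $n$ steps have total weight at most
$b^n$, and that the integral in (\ref{eq:ck}) is at most $2^{1-|D|}$. Moreover
\[
\sum_{|D|=j}\prod_{x\in D}\binom{n_x+1}{2}
\le[y^{2j}]\prod_{x\in V(w)}(1-y)^{-n_x}=\binom{n+2j}{2j}.
\]
Consequently
\begin{equation}
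k!\,c_k\le2\sum_j\binom{k}{2j}b^{k-2j}\sigma^{2j}\le2(b+\sigma)^k.
\label{eq:bound}
\end{equation}
We have obtained (\ref{eq:main}) for the function $(z-\xi)^{-1}$, with absolute
and uniform convergence for $z$ on a large circle. Multiplying by $f(z)/2\pi i$
and integrating around the circle gives it for every entire $f$.

It remains to locate the nonzero coefficients. On a bipartite lattice $n-r$ is
even, and hence so is $k-r$. Suppose that $w|D$ contains no subsequence $xyxy$
with $x\ne y$. Then, unless $D$ is empty, the occurrences of some letter are
consecutive. They merge into a single projection, whose trace factors out by
freeness, and induction gives $\delta_{w,D}=0$. If instead $D=\{x,y\}$ and such a
subsequence occurs, then $\tau(P_{w|D})=\tau((P_xP_yP_x)^j)$ for some $j\ge2$.
Since $0\le P_xP_yP_x\le1$,
\begin{equation}
\delta_{w,D}\ge p_xp_y-\tau(P_xP_yP_xP_y)=p_xp_y(1-p_x)(1-p_y),\label{eq:cross}
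\end{equation}
with equality for $j=2$.

For $r\ge1$, a contributing path visits at least $r+1$ sites and repeats two of
them. Hence $n\ge r+2$ and $k\ge r+6$. A shortest path whose first bond is
traversed three times attains this value. For $u=v$, the shortest contributing
paths are $(u,y,u,y,u)$, and each adds $12\cdot6\cdot\sigma^4B_{uy}^4/36$ to
$8!\,c_8$. Longer oscillations on one bond make every later even coefficient
positive. This proves the Theorem. \hfill$\square$

\paragraph{Unbounded noise and the sign of the error.---}

To prove Corollary~1, clip the site energies to $[-L,L]$ and mark the resulting
objects by $L$. As $L\to\infty$, the mean, the variance and each $c_k$ converge.
Also $\rho_L\to\rho$ weakly by strong resolvent convergence, and
$\tilde\rho_L\to\tilde\rho$ by the weak continuity of $\boxplus$~\cite{BV}.

For large $\ell$, apply (\ref{eq:taylor}) to a convex $F$ that vanishes on
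$[-\ell,\ell]$ and satisfies $F(h)\le h^2$, with $F''\ge1$ for $|h|\ge\ell+1$.
This gives
\[
\int_{|\lambda|\ge\ell+1}p\,d\kappa_L\le\int_{|h|>\ell}h^2\,d\mu .
\]
Together with $\kappa_L\{p<\epsilon\}=\sigma_L^2\epsilon$, it shows that the
$\kappa_L$ are tight. Pass to a weakly convergent subsequence. By their
construction in (\ref{eq:term}) and (\ref{eq:feynman}), the measures $\pi_{k,L}$
with $c_k>0$ then converge weakly to probability measures $\pi_k$. The bound
(\ref{eq:bound}) allows us to take the limit in (\ref{eq:main}) for
$f(\xi)=e^{it\xi}$ with $t$ real. Since
$\sum_kc_k|t|^k\le2e^{(b+\sigma)|t|}$, we may multiply by the Fourier transform
of $\gamma$ and invert term by term. This proves (a).

For (b), let $f(\xi)$ be $(\xi-E)^{2n}$ or $e^{-\beta\xi}$. All even derivatives
of $f$ are nonnegative, so for each even $k$
\begin{equation}
\int f\,d(\rho_L-\tilde\rho_L)\ge c_{k,L}\int f^{(k)}d\pi_{k,L}.\label{eq:oneterm}
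\end{equation}
Expanding powers of the Hamiltonians and using H\"older's inequality for $\E$ and
$\tau$ bounds the $j$th moments of both $\rho_L$ and $\tilde\rho_L$ by
$\E(|h_o|+b)^j$. Their exponential moments are thus bounded uniformly in $L$, and
the left side of (\ref{eq:oneterm}) converges to $\int f\,d(\rho-\tilde\rho)$.
The lower limit of the right side is at least $c_k\int f^{(k)}d\pi_k$. Taking
$k=2n$ and $k=8$, respectively, gives (\ref{eq:sign}).

In Corollary~2, sufficiency is immediate from the Theorem. For necessity, fix
$m\in\mathbb{R}$ and $r\ge1$. Take $J=\epsilon$, and let $h_x=m\pm\epsilon$ with
equal probabilities. By (\ref{eq:ck}), $c_k=\epsilon^k\hat c_k$ with $\hat c_k$
independent of $\epsilon$. Therefore
$\epsilon^{-r-6}\Delta_{uv}(f)\to\hat c_{r+6}f^{(r+6)}(m)$ as $\epsilon\to0$.
Since $\hat c_{r+6}>0$, the claim follows by varying $m$ and $r$.
\hfill$\square$

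\paragraph{The one-dimensional chain.---}

For the DOS of the infinite chain with hopping $J$, (\ref{eq:ck}) gives
\begin{equation}
\int f\,d(\rho-\tilde\rho)=\frac{\sigma^4J^4}{10080}\int f^{(8)}d\pi_8
+\frac{\sigma^4J^6}{60480}\int f^{(10)}d\pi_{10}+\cdots .
\end{equation}
In $10!\,c_{10}=60\sigma^4J^6$, the two six-step paths on one bond contribute
$20$ and the twelve on two bonds contribute $40$. The leading coefficient is
twice that printed in Ref.~\cite{Chen}, because $(A+B)^8$ contains both $(AB)^4$
and $(BA)^4$.

As a check, take standard Gaussian noise and $J=1$, for which $\tau(T^2)=2$.
Equations (\ref{eq:bridge}), (\ref{eq:term}) and (\ref{eq:cross}) give
$\int\xi^2d\pi_8=4/9$. The errors in the eighth and tenth moments should then be
$4$ and $80+60=140$. The exact moments are $1099$ and $11187$~\cite{Partial},
while adding free cumulants gives $1095$ and $11047$.

\paragraph{Limits of the comparison.---}

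Two examples show that $B_{xy}\ge0$ cannot be dropped, and that $f^{(8)}\ge0$
alone does not fix the sign of the DOS error on every lattice. Let $B$ be finite
and transitive, with entries of either sign, so that (\ref{eq:dos}) still holds.
Let $h_x=\pm\sigma$ with equal probabilities. Up to fifth order, the joint moments
of the $h_x$ and of the $a_x$ differ only for the pattern $xyxy$. Hence
\begin{equation}
\Delta_{oo}(\xi^k)=\frac k4\,g_k\sigma^4+O(\sigma^6),\qquad
g_k=\sum_{y\ne o}\ \sum_{n_1+\dots+n_4=k-4}\ \prod_{i=1}^4(B^{n_i})_{oy}.
\end{equation}
Let $\mathsf X_i,\mathsf Z_i$ be Pauli matrices acting on the $i$th coordinate of
$\{0,1\}^d$. On two copies of this cube, take
\[
B=\frac12\begin{pmatrix}B_++B_-&B_+-B_-\\B_+-B_-&B_++B_-\end{pmatrix},\quad
B_+=\frac1{\sqrt d}\sum_i\mathsf X_i,\quad
B_-=\frac{\alpha}{\sqrt d}\sum_i\mathsf Z_1\cdots\mathsf Z_{i-1}\mathsf X_i .
\]
This $B$ is bipartite. It is also transitive. Exchanging the two cubes preserves
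it, and a translation conjugates $B_-$ by a diagonal sign matrix, which is undone
by exchanging the two copies of each site that has a minus sign.

Let $o'$ be the other copy of $o$, and put
$e_n=(B^n)_{oo'}=\frac12(B_+^n-B_-^n)_{00}$. This vanishes for $n=0$ and for odd
$n$. Since $B_-^2=\alpha^2$, we have $e_2=(1-\alpha^2)/2$, and
$e_4\to(3-\alpha^4)/2$ as $d\to\infty$. The remaining sites contribute $O(1/d)$
to $g_k$. Indeed, the entries of $B^n$ are bounded by a constant times those of
$B_+^n$, and a row of $B_+^n$ has squared norm at most $(2n-1)!!$. For $d>n$,
each nonzero off-diagonal entry occurs at least $d$ times in the row, and so is
$O(d^{-1/2})$. Thus $g_{16}$ stays bounded and
\[
g_8=o(1),\qquad g_{12}=e_2^4+o(1),\qquad g_{14}=4e_2^3e_4+o(1).
\]

For $\alpha^2=3/2$ some hoppings are negative, and $g_{14}<0$ for large $d$. Weak
noise then makes the free convolution \emph{over}estimate the fourteenth moment.
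For $\alpha=0$ all hoppings are nonnegative. Take
$f=8!\,\xi^{16}/16!-48C\xi^{12}/12!+C^2\xi^8/8!$, so that
$f^{(8)}=(\xi^4-C)^2\ge0$. Choosing $C$ large, then $d$ large, and then $\sigma$
small gives $\Delta_{oo}(f)<0$.

\paragraph{Comparison with other results.---}

The closest earlier result is Hein\"avaara's theorem~\cite{Hein} that
$\int f\,d(\mu\boxplus\nu)\le\int f\,d(\mu*\nu)$ for all compactly supported laws
precisely when $f^{(4)}\ge0$. Arizmendi and Johnston~\cite{AJ} had treated
logarithmic $f$. Soong~\cite{Soong} has since studied higher convex orders under
$\boxplus$, and Kumar and Meka~\cite{KM} have proved a finite-matrix inequality
that implies Hein\"avaara's. His inequality bounds $\tilde\rho$ by the classical
convolution $\mu*\rho^{(B)}$, which is already wrong at the fourth moment. It
does not decide on which side of $\tilde\rho$ the true DOS lies. To decide this,
we apply Lemma~1 at all sites simultaneously and then use Lemma~3.

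The classical convolution also bounds the true even moments. Under the
assumptions of Corollary~1(b), let $f(\xi)=(\xi-E)^{2j}$. The path expansion and
(\ref{eq:feynman}) give
\[
\int f\,d\rho=\sum_w\frac{B_w}{n!}\,\E\int f^{(n)}\Big(\sum_is_ih_{x_i}\Big)ds
\le\sum_n\frac{(B^n)_{oo}}{n!}\,\E f^{(n)}(h_o)=\int f\,d(\mu*\rho^{(B)}),
\]
by Jensen's inequality, since only even $n$ occur. Isotropic entanglement
theory~\cite{ME} mixes the free and classical convolutions so as to match one
moment. Matching the fourth gives the classical part weight zero in
Scheme~I~\cite{Chen}. By (\ref{eq:sign}), matching any even moment from the
eighth on gives it a weight in $(0,1]$, so the mixture is always a probability
measure.

In conclusion, for nonnegative hopping the formal eighth-order error term of the
free convolution has an exact counterpart, the convergent series
(\ref{eq:main}). The lattice and the noise variance fix its coefficients, all of
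which are nonnegative. The shape of the noise affects only where the derivatives
of the test function are sampled. We have not decided whether, for the DOS of the
chain itself, the series can be condensed into the eighth derivative of a single
positive measure. The example with $\alpha=0$ shows that any proof of this must
use more than transitivity, bipartiteness and the sign of the hopping.

\end{document}
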